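# Stable random selection of ε-efficient points in nonconvex multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper asks how stably an efficient point can be chosen when the outcome set is an arbitrary nonempty compact subset of the unit ball of $\mathbb R^p$, $p\ge2$, known up to Hausdorff error $\varepsilon$. Preferences are given by a coradiant set with nonempty interior that lies in an open Bishop–Phelps cone. Every deterministic choice has jumps of constant size, and every random weighted sum can move by order $\sqrt\varepsilon$. For each small $\varepsilon$ we construct a conic scalarization with random reference points whose solution is almost surely properly efficient, and whose law moves by $O(\varepsilon\log(1/\varepsilon))$ in the 1-Wasserstein distance. We also prove that every random choice of $\varepsilon$-efficient points can be forced to move by order $\varepsilon\log(1/\varepsilon)/\log\log(1/\varepsilon)$. Thus, for a fixed coradiant set, the optimal amplification of data errors is $(\log(1/\varepsilon))^{1+o(1)}$.

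**Keywords** Multiobjective optimization · ε-Efficiency · Coradiant set · Conic scalarization · Stability · Ekeland's variational principle

## 1 Introduction

A multiobjective problem usually has many efficient points, and one of them must eventually be chosen. Since the data are seldom exact, nearby problems should lead to nearby choices.

Gutiérrez, Jiménez and Novo [10] unified the main notions of approximate efficiency by means of coradiant sets. Kasimbeyli [11] showed that a linear function plus a multiple of the norm can scalarize nonconvex problems. Sayadi-bander, Pourkarimi, Kasimbeyli and Basirzadeh [15] joined these ideas through Bishop–Phelps coradiant sets, and their separation approach was developed further in [7,8]. These works relate approximate scalar and vector solutions of one fixed problem. They do not address whether a solution can be chosen stably when the problem itself is approximate.

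Several kinds of stability results are known. Attouch and Riahi [1] studied semicontinuity of the sets of Ekeland points [6] and of cone extremal points. Bednarczuk [3] obtained Hölder estimates for minimal points under a growth condition. Georgiev [9] gave continuous parametric versions of Ekeland's principle under additional hypotheses. For arbitrary compact sets, the best rate that we can extract from the literature is $O(\sqrt\varepsilon)$. It is obtained by minimizing a random weighted sum and applying the gradient estimate of Chazal, Cohen-Steiner and Mérigot [5] to support functions. Example 2 shows that weighted sums cannot do better.

We determine the optimal rate up to a factor $\log\log(1/\varepsilon)$. The outcome sets are compact subsets of the unit ball, and the coradiant set has nonempty interior and lies in an open Bishop–Phelps cone. No convexity, connectedness or growth condition is imposed on the outcome sets.

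- Conic scalarization with random reference points selects properly efficient points at the rate $\varepsilon\log(1/\varepsilon)$ (Theorem 2). This follows from a stable random form of Ekeland's principle for Lipschitz functions with linear growth (Theorem 1).
- No selection of $\varepsilon$-efficient points beats the rate $\varepsilon\log(1/\varepsilon)/\log\log(1/\varepsilon)$, even with two objectives (Theorem 3).

Some ingredients come from elsewhere. Wasserstein stability of randomized algorithms is studied by Kumabe and Yoshida [12], and Gibbs sampling is a standard stabilizing device [13]. Our recursion has the form of the Parisi recursion, whose martingale structure is well known in spin glass theory [2]. Adding a series of penalties goes back to Borwein and Preiss [4]. The sets in the lower bound are built by repeated corrugation, in the manner of Nash [14].

Section 2 fixes the setting and gives two examples. Section 3 constructs the random reference points, and Sect. 4 derives the scalarization theorems. The lower bound is proved in Sect. 5, and Sect. 6 concludes.

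## 2 Preliminaries

Consider the problem
$$\min\{f(x):x\in S\},\qquad f:S\to\mathbb R^p,\quad p\ge2,$$
through its outcome set $A=f(S)$. The norm is Euclidean and $\mathbb B$ is the closed unit ball. Let $\mathcal A$ be the family of nonempty compact subsets of $\mathbb B$, with the Hausdorff distance $d_H$.

A set $C\subseteq\mathbb R^p$ is *coradiant* if $tC\subseteq C$ for all $t\ge1$. Put $C(\varepsilon)=\varepsilon C$. Throughout, $C$ is a coradiant set such that
$$\operatorname{int}C\ne\emptyset,\qquad \langle\ell,y\rangle>\alpha\|y\|\quad\text{for all }y\in C,\tag{1}$$
where $\|\ell\|=1$ and $0<\alpha<1$. The Bishop–Phelps coradiant sets $\{y:\langle\ell,y\rangle-\alpha\|y\|\ge\lambda\}$, $\lambda>0$, satisfy (1). For suitable $\ell$ and $\alpha$, so do $K\setminus\{0\}$ and $q+K$, where $K$ is a closed convex pointed cone with nonempty interior and $q\in K\setminus\{0\}$.

**Definition 1** [10,15] A point $x\in A$ is *$\varepsilon$-efficient* if $(x-C(\varepsilon))\cap A\subseteq\{x\}$. The set of these points is denoted by $E_\varepsilon(A)$. The point is *$\varepsilon$-properly efficient* if $(x-D(\varepsilon))\cap A=\emptyset$ for some coradiant set $D$ with $C\subseteq\operatorname{int}D$.

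The points that solve their own conic scalarization form the set
$$P(A)=\{x\in A:\ \langle\ell,y-x\rangle+\alpha\|y-x\|\ge0\ \text{ for all }y\in A\}.$$

**Lemma 1** *For every $\varepsilon>0$, each point of $P(A)$ is $\varepsilon$-properly efficient and belongs to $E_\varepsilon(A)$.*

*Proof* The open cone $D=\{y:\langle\ell,y\rangle>\alpha\|y\|\}$ contains $C$, and $D(\varepsilon)=D$. If $x\in P(A)$, then $(x-D)\cap A=\emptyset$. □

For $C=K\setminus\{0\}$, the same cone $D$ shows that these points are properly efficient in the usual exact sense.

**Definition 2** A *rule* $\mu$ assigns to each $A\in\mathcal A$ a probability measure $\mu_A$ on $\mathbb R^p$ with bounded support. Its *instability* at data error $\delta$ is
$$\omega(\mu,\delta)=\sup\{W(\mu_A,\mu_{A'}):d_H(A,A')\le\delta\}.$$
Here $W(\nu,\nu')$ is the supremum of $\int\Psi\,d\nu-\int\Psi\,d\nu'$ over all 1-Lipschitz functions $\Psi$.

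By Kantorovich duality, $W$ is the least expected distance between two random points with the given laws. The next two examples show why both randomness and nonlinear scalarization are needed.

*Example 1* Suppose that one point of $E_\varepsilon(A)$ is chosen deterministically, and let $A=\{u,-u\}$ with $\|u\|=1$. Let $e$ be the unit vector in the direction of a point of $C$. For small $\varepsilon$ we have $2e\in C(\varepsilon)$. Hence the choice is $-u$ when $u=e$, and it is $u$ when $u=-e$. Rotate $u$ from $e$ to $-e$ in steps of length at most $\delta$. At some step the chosen point jumps by at least $2-\delta$.

*Example 2* Suppose that $\mu_A$ is always concentrated on minimizers over $A$ of nonzero linear functions. Let $0<\delta<1$ and let $N$ be a maximal $\frac23\sqrt\delta$-separated subset of the unit sphere. Obtain $N'$ by moving each point of $N$ to a point of the sphere at distance $\frac13\sqrt\delta$. Put
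$$A=N\cup(1-\delta)\mathbb B,\qquad A'=N'\cup(1-\delta)\mathbb B.$$
Then $d_H(A,A')\le\delta$. Both $N$ and $N'$ are $\sqrt\delta$-dense in the sphere, so all linear minimizers lie in $N$ and $N'$, respectively. These sets are $\frac13\sqrt\delta$ apart. Thus $\omega(\mu,\delta)\ge\frac13\sqrt\delta$.

## 3 Random reference points

In this section and the next, $c$ denotes an absolute constant that may change from line to line. Let $\mathcal L$ be the class of Lipschitz functions $F:\mathbb R^p\to\mathbb R$ with $\liminf_{\|y\|\to\infty}F(y)/\|y\|>0$. A ball is written as a pair $(x,\rho)$ of center and radius.

**Definition 3** A function $F\in\mathcal L$ is *confined* to $(x,\rho)$ if
$$F(y)\ge\min F+\|y-x\|-\rho\qquad\text{for all }y.$$

In that case every minimizer of $F$ lies in the ball, and $\lambda F$ is confined to the same ball for all $\lambda\ge1$. Set
$$e_F(x)=\min\big(F+2\|\cdot-x\|\big)-\min\big(F+\|\cdot-x\|\big).$$
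Directly from the definitions, $|e_F-e_{\tilde F}|\le2\|F-\tilde F\|_\infty$, and
$$e_F(x)\le\rho\quad\Longrightarrow\quad F+2\|\cdot-x\|\text{ is confined to }(x,\rho).\tag{2}$$

We look for a point with small $e_F$ by running a Markov chain through $J\ge1$ dyadic scales. Put
$$a=\tfrac1{12},\qquad \sigma=\frac{c_0}{\sqrt J},\qquad \beta=\frac{\sigma}{\sqrt p},\qquad t_j=2^{-j-3},\qquad T_j=\beta^2t_j,$$
where the absolute constant $c_0\in(0,a]$ is fixed in Lemma 3. Given $G_J\in\mathcal L$, define
$$G_{j-1}(x)=-T_j\log\mathbb E\exp\big(-G_j(x+\beta t_jZ)/T_j\big),\qquad j=J,\dots,1,\tag{3}$$
with $Z$ a standard Gaussian vector. This operation is monotone and commutes with translations and with adding constants. Each $G_j$ is therefore Lipschitz. It also differs from $G_J$ by a bounded function, so $G_j\in\mathcal L$.

Draw $z_0$ with density proportional to $e^{-G_0/T_0}$. Given $z_{j-1}$, draw $z_j$ with density
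$$(2\pi T_jt_j)^{-p/2}\exp\left(-\frac1{T_j}\Big[G_j(y)+\frac{\|y-z_{j-1}\|^2}{2t_j}-G_{j-1}(z_{j-1})\Big]\right).\tag{4}$$
Write $\mathbb E_j$ for expectation given $z_0,\dots,z_j$, with $\mathbb E_{-1}=\mathbb E$. Put
$$v_0=0,\qquad v_j=(z_{j-1}-z_j)/t_j,\qquad v^*=\max_{j\le J}\|v_j\|.$$

**Lemma 2** *For every $G_J\in\mathcal L$ we have $\|v_j-v_{j-1}\|_{L^2}\le2\sigma$ for $1\le j\le J$, and $\|v^*\|_{L^2}\le6c_0$.*

*Proof* Let $0\le j<J$ and $m_j=\nabla G_j(z_j)$. Differentiation of the Gaussian kernel in (3) gives
$$m_j=\mathbb E_jv_{j+1},\qquad \nabla^2G_j(z_j)=\frac{I}{t_{j+1}}-\frac{\operatorname{Cov}_j(v_{j+1})}{T_{j+1}}.\tag{5}$$
The conditional density of $z_j$ is proportional to $e^{-V/T_j}$, where $V=G_j+\|\cdot-z_{j-1}\|^2/(2t_j)$ for $j\ge1$ and $V=G_0$ for $j=0$. In both cases $\nabla V(z_j)=m_j-v_j$.

This density decays exponentially, and the covariance in (5) is bounded because $G_{j+1}$ is Lipschitz. Integration by parts gives
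$$\mathbb E_{j-1}\nabla V(z_j)=0,\qquad \mathbb E_{j-1}\|\nabla V(z_j)\|^2=T_j\,\mathbb E_{j-1}\Delta V(z_j).$$
Substituting (5), we obtain
$$\mathbb E\|m_j-v_j\|^2+2\,\mathbb E\|v_{j+1}-m_j\|^2\le pT_j\Big(\frac1{t_j}+\frac1{t_{j+1}}\Big)=3\sigma^2.$$
The two differences on the left are orthogonal in $L^2$, which proves the first claim. Moreover,
$$v_k=\sum_{j<k}(m_j-v_j)+\sum_{j<k}(v_{j+1}-m_j),$$
and each sum is a sum of martingale differences. Doob's inequality yields $\|v^*\|_{L^2}\le2(\sqrt3+\sqrt{3/2})\,\sigma\sqrt J\le6c_0$. □

**Definition 4** A *round of length $J$* for $F\in\mathcal L$, started from $b_{-1}=(0,1)$, is the following experiment. Run the chain with
$$G_J(x)=\min_y\{F(y)+\|x-y\|^2/t_J\},$$
and draw independent uniform variables $U_0,\dots,U_J\in[0,1]$. Test $j$ is passed if
$$\|z_j\|\le3\quad\text{and}\quad e_F(z_j)\le(3+U_j)t_j.$$
Let $N$ be the first failed test, with $N=J+1$ if there is none. The output is $b_{N-1}$, where $b_j=(z_j,4t_j)$ for $j\ge0$.

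A round started from $(x,\rho)$ is defined by applying this to $F(x+\rho\,\cdot)/\rho$ and scaling back.

By (2), the output $(x',\rho')$ either equals the starting ball or satisfies
$$\rho'\le\rho/2,\qquad\|x'-x\|\le3\rho,\qquad F+2\|\cdot-x'\|\text{ is confined to }(x',\rho').\tag{6}$$

**Lemma 3** *Let $c_0$ be a sufficiently small absolute constant. If $F$ is confined to the starting ball, then $\rho'\le2^{-J}\rho$ with probability at least $3/4$.*

*Proof* We may assume that the starting ball is $(0,1)$ and that $\min F=0$.

Each function $G_j-\|\cdot\|^2/t_j$ is concave, by (5) for $j<J$ and by definition for $j=J$. Hence $\mathbb EG_j(y+\beta t_jZ)\le G_j(y)+\sigma^2t_j$. Recentering the Gaussian in (3) at $y$ and applying Jensen's inequality gives
$$G_{j-1}(x)\le G_j(y)+\frac{\|x-y\|^2}{2t_j}+\sigma^2t_j.$$
By iteration,
$$G_j(x)\le F(y)+\frac{\|x-y\|^2}{t_j}+\sigma^2t_j\qquad(0\le j\le J).\tag{7}$$
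For every unit vector $u$ we have $F\ge\langle u,\cdot\rangle-1$. Passing to $G_J$ lowers this affine minorant by $t_J/4$, and step $j$ of (3) lowers it by $t_j/2$. Thus $G_0(x)\ge\|x\|-2$.

Consider the three conditions
$$v^*\le a,\qquad G_j(z_j)\le G_{j-1}(z_{j-1})+a^2t_j\ \ (1\le j\le J),\qquad G_0(z_0)\le4a^2t_0.\tag{8}$$
The first fails with probability at most $36c_0^2/a^2$, by Lemma 2. By (4), the variable $\exp([G_j(z_j)-G_{j-1}(z_{j-1})]/T_j)$ has mean one. So the second fails with probability at most $Je^{-a^2J/c_0^2}$.

For the third, (7) gives $G_0\le2a^2t_0$ on a ball of radius $at_0=1/96$. Where $G_0(x)>4a^2t_0$, we have
$$G_0(x)/T_0\ge3a^2/\beta^2+pG_0(x)\ge3a^2/\beta^2+p(\|x\|-2).$$
Since $\int e^{-p\|x\|}dx\le\operatorname{vol}\mathbb B$, the third condition fails with probability at most $(96e^2e^{-a^2/\sigma^2})^p$. For small $c_0$, therefore, (8) holds with probability at least $3/4$.

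Assume (8). For $i\le j$ we have $\|z_j-z_i\|\le at_i$ and $G_j(z_j)\le G_i(z_i)+a^2t_i$. In particular $\|z_j\|\le2+4a^2t_0+at_0\le3$. We claim that
$$G_j(z_j)\le F(y)+\|y-z_j\|+t_j\qquad\text{for all }y.\tag{9}$$
Put $d=\|y-z_j\|$. If $d>at_0$, then $G_j(z_j)\le5a^2t_0<d$. Otherwise take the largest $i\le j$ with $d\le at_i$. Applying (7) at $z_i$ gives $G_j(z_j)\le F(y)+6a^2t_i$. The last term is at most $t_j$ if $i=j$, and at most $12ad=d$ if $i<j$. This proves (9).

On the other hand, the inequality $2s\le s^2/t_J+t_J$ gives
$$\min\big(F+2\|\cdot-z_j\|\big)\le G_J(z_J)+t_J+2at_j\le G_j(z_j)+2t_j.$$
Hence $e_F(z_j)\le3t_j$ for all $j$, and every test is passed. □

The next estimate allows the test function to be irregular below the radius of the output. This will let us compose rounds without multiplying their constants.

**Lemma 4** *Let $\Psi$ be 1-Lipschitz, and let $\Phi$ be a Borel function of balls with $|\Phi(x,r)-\Psi(x)|\le r$. Let $b,\tilde b$ be the outputs of rounds of length $J$ for $F,\tilde F\in\mathcal L$, started from the same ball. Then*
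$$|\mathbb E\Phi(b)-\mathbb E\Phi(\tilde b)|\le c\,pJ\,\|F-\tilde F\|_\infty.$$

*Proof* By scaling, we may start from $(0,1)$. Put $\delta=\|F-\tilde F\|_\infty$. We first change the tests and then the chain.

*Changing the tests.* Keep the chain of $F$ and the variables $U_j$, and replace $e_F$ by $e_{\tilde F}$. Given the chain, the first disagreement occurs at test $j$ with probability at most $2\delta/t_j$. Both outputs are then among $b_{j-1},\dots,b_J$. Their $\Phi$-values differ by at most $(16+2v^*)t_j$ if $j\ge1$, and by at most $5$ if $j=0$. By Lemma 2, the total change in expectation is at most $cJ\delta$.

*Changing the chain.* Keep the new tests. Use the terminal function $G_J+\tau h$, $0\le\tau\le1$, where $h=\tilde G_J-G_J$ satisfies $|h|\le\delta$. These functions belong to $\mathcal L$, so Lemma 2 applies for every $\tau$.

By (3), $(\partial_\tau G_j)(z_j)=h_j$, where $h_j=\mathbb E_jh(z_J)$. Differentiating the joint density of the chain, we get
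$$\frac d{d\tau}\mathbb E\Phi(b)=-\sum_{j=0}^J\frac1{T_j}\,\mathbb E\big[\Phi(b)(h_j-h_{j-1})\big].\tag{10}$$
The sequence $h_j$ remains a martingale when $U_0,\dots,U_j$ are added to the information at time $j$. Also $\sum_j\mathbb E(h_j-h_{j-1})^2\le\delta^2$.

For $j\ge1$, put $Y_j=z_{j-1}-v_{j-1}\sum_{i=j}^Jt_i$. At time $j-1$ we know $Y_j$ and whether $N<j$, and in that case we also know $b$. Thus, in the $j$th term of (10), $\Phi(b)$ may be replaced by
$$R_j=\mathbf 1_{\{N\ge j\}}\big(\Phi(b)-\Psi(Y_j)\big).$$
In the term $j=0$ we use $R_0=\Phi(b)-\Psi(0)$, which satisfies $|R_0|\le4$. For $j\ge1$,
$$|R_j|\le\|z_J-Y_j\|+\mathbf 1_{\{N\ge j\}}(8+2v^*)\,t_N,$$
and Lemma 2 gives
$$\|z_J-Y_j\|_{L^2}\le\sum_{i=j}^Jt_i\|v_i-v_{j-1}\|_{L^2}\le8\sigma t_j.$$
Since $J\sigma^2=c_0^2$ and $\sum_{j\le N}(t_N/t_j)^2\le4/3$, it follows that $\sum_j\mathbb ER_j^2/t_j^2\le c$. By the Cauchy–Schwarz inequality, (10) is at most $c\delta/\beta^2\le c\,pJ\delta$ in absolute value. Integration over $\tau$ completes the proof. □

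## 4 Scalarization

We first prove a stable random form of Ekeland's principle. Let $\mathcal F$ be the class of functions confined to $(0,3)$, and put
$$\mathcal E(F)=\{x:\ F(x)\le F(y)+\alpha\|y-x\|\ \text{ for all }y\in\mathbb R^p\}.$$

**Theorem 1** *Let $0<\varepsilon\le1/10$ and $L=c\,(p/\alpha)\log(1/\varepsilon)$, with a suitable absolute constant $c$. For each of the following requirements there is a family of probability measures $(\nu_F)_{F\in\mathcal F}$ that satisfies it.*

*(a) $\nu_F$ is concentrated on $\mathcal E(F)+\varepsilon\mathbb B$, and $W(\nu_F,\nu_{\tilde F})\le L\|F-\tilde F\|_\infty$.*

*(b) $\nu_F$ is concentrated on $\mathcal E(F)$, and $W(\nu_F,\nu_{\tilde F})\le L\|F-\tilde F\|_\infty+2\varepsilon$.*

*(c) $\nu_F$ is concentrated on $\mathcal E(F)$ and does not depend on $\varepsilon$, and the estimate in (b) holds for every $\varepsilon\le1/10$ with $L(\log\log(1/\varepsilon))^2$ in place of $L$.*

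*Proof* Put $\alpha_k=\alpha/(4k^2)$, so that $\sum_k2\alpha_k<\alpha$. Let $J_1,J_2,\dots$ be positive integers, to be chosen below. Start with $F_0=F$ and $(x_0,\rho_0)=(0,3)$. Obtain $(x_k,\rho_k)$ by a round of length $J_k$ for $F_{k-1}/\alpha_k$, started from $(x_{k-1},\rho_{k-1})$. If the ball is unchanged, put $F_k=F_{k-1}$. Otherwise put
$$F_k=F_{k-1}+2\alpha_k\|\cdot-x_k\|.$$
The explicit formulas of Sect. 3 make these transitions measurable.

By (6) and induction, $F_k/\alpha_{k+1}$ is confined to $(x_k,\rho_k)$. Lemma 3 then shows that $\rho_k\to0$ almost surely. Again by (6),
$$\|x_n-x_k\|\le6\rho_k\qquad(n\ge k),\tag{11}$$
so $x_k$ converges to a point $X$. A minimizer of $F_k$ lies within $\rho_k$ of $x_k$. It belongs to $\mathcal E(F)$, because $F_k-F$ is $\alpha$-Lipschitz. As $\mathcal E(F)$ is closed, $X\in\mathcal E(F)$ almost surely.

Let $\kappa$ be the first index with $\rho_\kappa\le\varepsilon/6$. Then $\|X-x_\kappa\|\le\varepsilon$. We claim that, for every 1-Lipschitz $\Psi$,
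$$\big|\mathbb E_F\Psi(x_\kappa)-\mathbb E_{\tilde F}\Psi(x_\kappa)\big|\le\frac{cp}{\alpha}\,\|F-\tilde F\|_\infty\sum_{k\ge1}k^2J_k\,\mathbb P_F(\kappa\ge k).\tag{12}$$

Fix $n$. For $0\le k\le n$, let $H_k$ be the process that uses $F$ in the first $k$ rounds and $\tilde F$ afterwards, always retaining the penalties already added. Compare the expectations of $\Psi(x_{\min(n,\kappa)})$ under $H_k$ and $H_{k-1}$, conditionally on their common first $k-1$ rounds.

They agree if $\kappa<k$. Otherwise, let $\Phi(x,r)$ be the conditional expectation given that round $k$ returns $(x,r)$. This function is the same for both processes. The bound (11) needs no confinement, so $|\Phi(x,r)-\Psi(x)|\le6r$. Lemma 4, applied to $\Phi/6$ and $\Psi/6$, bounds the difference by $c\,pJ_k\|F-\tilde F\|_\infty/\alpha_k$. Summing over $k$ and letting $n\to\infty$ proves (12).

Put $J=\lceil\log_2(18/\varepsilon)\rceil$. First take $J_k=J$ for all $k$. Lemma 3 gives $\mathbb P_F(\kappa\ge k)\le4^{1-k}$, so the sum in (12) is at most $cJ$. The law of $x_\kappa$ satisfies (a), and the law of $X$ satisfies (b).

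Next take $J_k=2^k$, so that the law of $X$ does not depend on $\varepsilon$. Let $k_0$ be least with $2^{k_0}\ge J$. Then $\mathbb P_F(\kappa\ge k)\le4^{k_0-k}$ for $k\ge k_0$. The sum in (12) is at most $ck_0^22^{k_0}\le cJ\log^2J$, which proves (c). □

**Theorem 2** *Let $C$ satisfy (1) and let $0<\varepsilon\le1/10$. There is an absolute constant $c$ such that the following statements hold.*

*(a) Some rule with $\mu_A$ concentrated on $P(A)+\varepsilon\mathbb B$ is Lipschitz from $d_H$ to $W$, with constant $c\,(p/\alpha)\log(1/\varepsilon)$.*

*(b) Some rule with $\mu_A$ concentrated on $P(A)$ satisfies*
$$\omega(\mu,\varepsilon)\le c\,\frac p\alpha\,\varepsilon\log\frac1\varepsilon.$$

*(c) A single rule with $\mu_A$ concentrated on $P(A)$ satisfies*
$$\omega(\mu,\delta)\le c\,\frac p\alpha\,\delta\log\frac1\delta\,\Big(\log\log\frac1\delta\Big)^2\qquad\text{for all }0<\delta\le\tfrac1{10}.$$

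*Proof* Put $F_A(y)=\langle\ell,y\rangle+2\operatorname{dist}(y,A)$. Then $F_A(y)\ge\|y\|-2$ and $\min F_A\le1$, so $F_A\in\mathcal F$. Moreover, $\|F_A-F_{A'}\|_\infty\le2d_H(A,A')$.

Let $x\in\mathcal E(F_A)$, and let $\bar x$ be a nearest point of $A$. Then
$$\|x-\bar x\|\le F_A(x)-F_A(\bar x)\le\alpha\|x-\bar x\|.$$
Hence $x\in A$, and the definition of $\mathcal E(F_A)$ gives $x\in P(A)$. Now apply Theorem 1 with $\mu_A=\nu_{F_A}$. □

*Remark 1* In (b) and (c), the functions $F_k$ converge locally uniformly and their minimizers converge to $X$. The selected point therefore solves
$$\min_{y\in A}\Big\{\langle\ell,y\rangle+\sum_k\lambda_k\|y-x_k\|\Big\},\qquad\lambda_k\in\{0,2\alpha_k\}.$$
This is a conic scalarization with a sequence of random reference points.

## 5 A lower bound

The outcome sets in this section are curves with corrugations at $J$ scales. Efficient points must stay in a small part of each corrugation. We slide consecutive corrugations against one another, which forces probability mass to move at every scale. Their velocities are related by reflections, so the curve itself moves with bounded speed.

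The notation is independent of Sect. 3, and all constants in $O(\cdot)$ are absolute. Let $J$ be large, $M=J^2$ and $r_j=M^{-2j}$. Fix smooth functions $\gamma$ and $\chi$ on $\mathbb R$ such that

- $0\le\gamma\le1$, $\gamma=1$ on $[-2,2]$, and $\gamma=0$ outside $(-3,3)$;
- $\chi$ is supported in $(-1,1)$, and $\sum_{q\in\mathbb Z}\chi(x-q)^2=1$.

Put $k_q=1$ for even $q$ and $k_q=2$ for odd $q$. Given phases $\theta_{jq}\in\mathbb R/2\pi\mathbb Z$, $1\le j\le J$, define
$$w_j(x,\tau)=\sum_{q\in\mathbb Z}\chi\Big(\frac x{Mr_j}-q\Big)\cos\Big(k_q\Big(\tau+\frac x{r_j}+\theta_{jq}\Big)\Big).$$
At most two terms are nonzero at any $x$, and they have different frequencies. Thus $|w_j|\le\sqrt2$, and as a function of $\tau$, $w_j$ has mean $0$ and mean square $1/2$.

Put $\zeta(w)=(w^2-\frac14)_+^2$, and let $\bar\zeta_j(x)$ be the mean of $\zeta(w_j(x,\tau))$ over $\tau$. Jensen's inequality gives $\bar\zeta_j\ge1/16$.

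Fix $V_0\in\{(1,0),(0,1)\}$, and start from $m_0(x)=x$ and $g_0=0$. Let $V_j(x)\in\mathbb R^2$ be the reflection of $V_{j-1}(x)$ in the line spanned by $(1,m_{j-1}(x))$. Write $v_j$ for the second coordinate of $V_j$. The remaining quantities are defined recursively by
$$d_j(x,\tau)=8\gamma(m_{j-1})\,w_j,\qquad m_j=m_{j-1}+d_j(x,0),$$
$$u_j(x,\tau)=\gamma(g_{j-1})\,(v_j-v_{j-1})\Big(1-\frac{\zeta(w_j)}{\bar\zeta_j}\Big),\qquad g_j=g_{j-1}+u_j(x,0).$$
Because of the cutoff $\gamma$, we have $g_j=O(1)$ on $\mathbb R$ and $|m_j|\le15$ on $[-3,3]$.

Both $d_j$ and $u_j$ have mean zero in $\tau$. Let $\mathcal I$ be the operator that subtracts the mean of a periodic function and then takes its primitive with mean zero. Define
$$\varphi_j(x)=\frac{x^2}2+\sum_{i=1}^jr_i(\mathcal Id_i)(x,0),\qquad\varphi=\varphi_J,\qquad\Psi(x)=\sum_{i=1}^Jr_i(\mathcal Iu_i)(x,0).$$
The graph of $\varphi$ will give the outcome set, and $\Psi$ will be the test function. Note that $\varphi$ does not depend on $V_0$.

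Finally, let the phases move according to
$$\theta_{jq}(t)=\theta_{jq}+t\,\hat v_{jq}/r_j,\qquad0\le t\le r_{J+1},\tag{13}$$
where $\hat v_{jq}$ is any constant within $1/M$ of the value $v_j(qMr_j)$ at $t=0$. All the functions above now depend on $(x,t)$.

**Lemma 5** *Let $J$ be large, and let $\partial$ stand for $\partial_x$ or $\partial_t$. Then $\partial m_j=O(1/r_j)$ and, for $j\ge1$, $\partial v_j=O(1/r_{j-1})$. Moreover,*
$$\partial_x\varphi_j=m_j+O(1/J),\qquad\partial_x\Psi=O(1),\qquad\partial_t\Psi=\sum_{j=1}^Jv_j(g_j-g_{j-1})+O(1/J),$$
*and $|\partial_t\varphi|\le20$ for $|x|\le3$.*

*Proof* The state $S_j=(m_j,V_j,g_j)$ is a function of $S_{j-1}$, $w_j(x,0)$ and $\bar\zeta_j$, with bounded first derivatives on their ranges. Since $\partial w_j$ and $\partial\bar\zeta_j$ are $O(1/r_j)$, there is an absolute constant $c_1\ge1$ with
$$\|\partial S_j\|\le c_1\|\partial S_{j-1}\|+c_1/r_j.$$
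When $M^2\ge2c_1$, induction gives $\|\partial S_j\|\le2c_1/r_j$. As $V_j$ depends only on $S_{j-1}$, the first two claims follow.

If the term with index $q$ in $w_j$ is nonzero at $x$, then $|x-qMr_j|\le Mr_j$. Hence $\hat v_{jq}=v_j(x,t)+O(1/M)$. It follows that $U=w_j$ satisfies
$$r_j\partial_xU=\partial_\tau U+O(1/M),\qquad r_j\partial_tU=v_j\,\partial_\tau U+O(1/M).\tag{14}$$
So does $U=\zeta(w_j)$. Averaging over $\tau$ gives $r_j\partial\bar\zeta_j=O(1/M)$. Since also $r_j\partial S_{j-1}=O(1/M)$, the relations (14) hold for $U=d_j$ and $U=u_j$.

The operator $\mathcal I$ is bounded in the supremum norm and commutes with $\partial_x$ and $\partial_t$. For these two choices of $U$ we therefore get
$$\partial_x(r_j\mathcal IU)=U+O(1/M),\qquad\partial_t(r_j\mathcal IU)=v_jU+O(1/M).$$
Summation gives the three displayed claims of the lemma, together with
$$\partial_t\varphi=\sum_{j=1}^Jv_j(m_j-m_{j-1})+O(1/J).$$
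The reflection that defines $V_j$ preserves the scalar product with $(1,m_{j-1})$. Thus
$$v_j(m_j-m_{j-1})=\langle V_j,(1,m_j)\rangle-\langle V_{j-1},(1,m_{j-1})\rangle.$$
The sum telescopes, and each $V_j$ is a unit vector. For $|x|\le3$ this gives $|\partial_t\varphi|\le\sqrt{226}+\sqrt{10}+O(1/J)\le20$. □

**Lemma 6** *Let $J$ be large. Suppose that, at $t=0$, a point $x^*\in[-3,3]$ satisfies*
$$\varphi(x^*)-\varphi(y)\le|x^*-y|+r_{J+1}\qquad\text{for all }y\in[-3,3].\tag{15}$$
*If $|x-x^*|\le r_{J+1}$ and $0\le t\le r_{J+1}$, then*
$$\sum_{V_0}\big(\Psi(x,t)-\Psi(x,0)\big)\ge\frac{Jt}3,$$
*where the sum runs over the two choices of $V_0$, each with its own motion (13).*

*Proof* We first show that $|m_j(x^*)|\le3/2$ for all $j$ at $t=0$. Otherwise take the first $j$ for which this fails, and put
$$\rho=Mr_{j+1},\qquad y=x^*-\rho\operatorname{sign}m_j(x^*).$$
Then $y\in[-3,3]$: for $j=0$ the step is towards the origin, and for $j>0$ we have $|x^*|\le3/2$. Between $x^*$ and $y$, Lemma 5 gives $\partial_x\varphi_j=m_j(x^*)+O(1/J)$. Also $\|\varphi-\varphi_j\|_\infty=O(\rho/M)$. Therefore
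$$\varphi(x^*)-\varphi(y)\ge\big(\tfrac32-O(1/J)\big)\rho,$$
which contradicts (15).

By Lemma 5, it follows that $|m_j(x,t)|\le2$ for all $j$ and all the stated $(x,t)$. Hence $\gamma(m_{j-1})=1$ and $|w_j(x,0)|\le1/2$, so $\zeta(w_j(x,0))=0$. Induction now gives $g_j=v_j-v_0\in[-2,2]$. Consequently,
$$\partial_t\Psi=\frac12\sum_{j=1}^J(v_j-v_{j-1})^2+\frac12(v_J^2-v_0^2)+O(1/J).$$
Each $v_j$ changes by $O(1/M)$ during the motion, so we may evaluate the $v_j$ on the right at $t=0$.

At that time, the two choices of $V_0$ produce an orthonormal pair $V_j(x)$ for every $j$. The terms $v_J^2-v_0^2$ thus sum to zero. With $m=m_{j-1}(x)$ and $n=(-m,1)/\sqrt{1+m^2}$, we have
$$v_j-v_{j-1}=-\frac{2\langle V_{j-1},n\rangle}{\sqrt{1+m^2}},\qquad\sum_{V_0}(v_j-v_{j-1})^2=\frac4{1+m^2}\ge\frac45.$$
So $\sum_{V_0}\partial_t\Psi\ge2J/5-O(1/J)\ge J/3$. Integrate in $t$. □

**Theorem 3** *Let $p\ge2$ and let $C$ satisfy (1). There are $c_C,\varepsilon_0>0$, depending only on $C$, with the following property. If $0<\delta\le\varepsilon\le\varepsilon_0$, then every rule with $\mu_A$ concentrated on $E_\varepsilon(A)+\varepsilon\mathbb B$ satisfies*
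$$\omega(\mu,\delta)\ge c_C\,\delta\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$

*Proof* Choose orthonormal vectors $e_1,e_2$, with $e_2$ in the direction of an interior point of $C$. Since $C$ is coradiant, there is $\Lambda\ge1$ such that
$$\xi e_1+\eta e_2\in C\qquad\text{whenever }\eta\ge\Lambda(|\xi|+1).\tag{16}$$
Put $s=1/(3+6\Lambda)$, and let $J$ be the largest integer with $J^{4(J+1)}\le s/\varepsilon$. Then $\varepsilon/s\le r_{J+1}$, and $J$ has order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$. Define
$$A_\theta=\{s(xe_1+\Lambda\varphi_\theta(x)e_2):|x|\le3\}.$$
For large $J$ we have $|\varphi_\theta|\le6$ on $[-3,3]$, so $A_\theta\in\mathcal A$.

By (16), the parameter $x^*$ of every $\varepsilon$-efficient point of $A_\theta$ satisfies (15). Let $\nu_\theta$ be the image of $\mu_{A_\theta}$ under $y\mapsto\langle y,e_1\rangle/s$. Then Lemma 6 applies to $\nu_\theta$-almost every $x$.

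Put $t=\delta/4$. Draw the phases independently and uniformly from a finite subgroup of the circle. Obtain $\hat v_{jq}$ by rounding $v_j(qMr_j)$ so that $t\hat v_{jq}/r_j$ belongs to this subgroup. If the subgroup is large enough, all rounding errors are at most $1/M$. Only finitely many sets $A_\theta$ occur, so no measurability of the rule is needed.

Fix $V_0$ and write $\theta'=\theta(t)$. The shifts at level $j$ depend only on the phases of earlier levels. Conditioning level by level shows that $\theta'$ has the same law as $\theta$. Hence
$$\mathbb E\int\Psi_{\theta'}\,d\nu_{\theta'}=\mathbb E\int\Psi_\theta\,d\nu_\theta.$$
By Lemma 5, $d_H(A_\theta,A_{\theta'})\le20s\Lambda t\le\delta$, and $\Psi_{\theta'}$ has an absolute Lipschitz constant $c_2$. Therefore
$$\mathbb E\int(\Psi_{\theta'}-\Psi_\theta)\,d\nu_\theta=\mathbb E\int\Psi_{\theta'}\,d(\nu_\theta-\nu_{\theta'})\le\frac{c_2}s\,\omega(\mu,\delta).$$
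The measure $\nu_\theta$ does not depend on $V_0$. Adding the inequalities for the two choices of $V_0$ and using Lemma 6, we obtain
$$\frac{J\delta}{12}\le\frac{2c_2}s\,\omega(\mu,\delta).\qquad\square$$

**Corollary 1** *Fix $p\ge2$ and a coradiant set $C$ satisfying (1). As $\varepsilon\to0$, each of the following quantities equals $(\log(1/\varepsilon))^{1+o(1)}$:*

*(a) the infimum of $\omega(\mu,\varepsilon)/\varepsilon$ over rules concentrated on $E_\varepsilon(A)$;*

*(b) the same infimum over rules concentrated on $P(A)$;*

*(c) the infimum of the Lipschitz constants of rules concentrated on $E_\varepsilon(A)+\varepsilon\mathbb B$.*

*Proof* Combine Lemma 1 with Theorems 2 and 3. □

## 6 Conclusion

Under condition (1), properly efficient points of arbitrary compact subsets of the unit ball can be selected at random with only logarithmic amplification of data errors. Conic scalarization achieves this, while deterministic choices and random weighted sums do not. The exponent one of the logarithm is optimal for every $p\ge2$, and allowing $\varepsilon$-efficient points does not change it.

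A factor $\log\log(1/\varepsilon)$ remains between Theorem 2(b) and Theorem 3, and we have not determined which bound is exact. The construction works in objective space and uses global minimization and exact sampling, so no claim is made about its computational cost.
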